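\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\la}{\lambda}
\newcommand{\tc}{t_{\mathrm{conn}}}
\newcommand{\ti}{t_{\mathrm{iso}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}{Conjecture}
\numberwithin{equation}{section}

\begin{document}

\title{Clustering thresholds of the one-dimensional \\ Earth Mover's Distance with many outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choose $m$ probability distributions on $[n]=\{1,\cdots,n\}$ independently and uniformly, and join two of them when their Earth Mover's Distance (EMD) is at most $t$. Bourn and Willenbring proposed this model as a baseline for cluster analysis. We find its thresholds when $m\to\infty$ and $n/(\log m)^3\to\infty$. At $t\sim\kappa\sqrt n(\log m)^{-1/2}$ the graph passes from having almost all vertices isolated to having almost all vertices in one component. It becomes connected much later, at $t\sim\gamma\sqrt n(\log m)^{-1/6}$, and with high probability exactly when the last isolated vertex disappears. The constants are expressed through growth rates of a Brownian generating function. For quadratic cost the same statements hold with $\kappa=3/\sqrt{32}$ and $\gamma=\sqrt{3/2}\,(2\pi)^{-1/3}$. These results follow from corresponding ones for an infinite-dimensional random geometric graph whose vertices are Brownian bridges.
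\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\mcP_n$ be the simplex of probability measures on $[n]$. For $\mu,\nu\in\mcP_n$ and $p\in\{1,2\}$ put
\[
 \EMD_p(\mu,\nu)=\min_J\Big(\sum_{i,j=1}^n|i-j|^pJ_{ij}\Big)^{1/p},
\]
where $J$ runs over the non-negative matrices with marginals $\mu$ and $\nu$. The case $p=1$ is the \emph{Earth Mover's Distance}, and $p=2$ is the quadratic Wasserstein distance.

Take $\mu_1,\cdots,\mu_m$ independent and uniform in $\mcP_n$. Given a \emph{threshold} $t$, form the graph on $[m]$ in which $i\neq j$ are joined when $\EMD_p(\mu_i,\mu_j)\le t$. Let $\tc$ be the least threshold at which this graph is connected, and $\ti$ the least at which it has no isolated vertex.

Bourn and Willenbring \cite{BW} computed the expected value $\mcM_n$ of $\EMD_1$. Their purpose was to choose a threshold for clustering grade distributions, and to recognize the clustering that is due to chance. They suggested $\mcM_n$ as a rough level above which one large component should appear, and left the determination of the threshold open. It is now known that $\mcM_n\sim\sqrt{\pi n}/4$ (see \cite{FV}, and \cite{DFNW,E} for discrete and multi-marginal versions). Those results concern a fixed number of distributions. Our subject is the graph.

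We first define the constants. Let $X,Y$ be independent Brownian bridges on $[0,T]$, and for $b\in\bbR$ set
\[
 Z_T(b)=\bbE\Big[\exp\Big(-\int_0^T|b+X(s)-Y(s)|\,ds\Big)\,\Big|\,X\Big].
\]
We will see that the limits
\begin{equation}\label{eq:limits}
 q=-\lim_{T\to\infty}\frac1T\,\bbE\log Z_T(0),\qquad
 \Lambda(b)=\lim_{T\to\infty}\frac1T\log\bbE\big[Z_T(b)^{-1}\big]
\end{equation}
exist. Let $f(y)=\inf_b(\Lambda(b)-yb)$. For measurable $a:[0,1]\to[-1,1]$ let
\[
 V(a)=\frac12\int_0^1\!\!\int_0^1(\min(r,s)-rs)\,a(r)a(s)\,dr\,ds .
\]
The following four numbers are positive and finite:
\[
 \kappa_1=\sqrt{\frac{4q^3}{27}},\quad
 \gamma_1=\sup_a\,V(a)^{1/6}\!\int_0^1\! f(a(s))\,ds,\quad
 \kappa_2=\frac3{\sqrt{32}},\quad
 \gamma_2=\frac{\sqrt{3/2}}{(2\pi)^{1/3}}.
\]
Our main result is proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:main}
Let $p\in\{1,2\}$, and suppose that $m\to\infty$ and $n/(\log m)^3\to\infty$.
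\begin{enumerate}
\item[(a)] Fix $\theta>0$ and let $t=\theta\sqrt n\,(\log m)^{-1/2}$. If $\theta<\kappa_p$, the proportion of isolated vertices tends to $1$ in probability. If $\theta>\kappa_p$, the proportion of vertices in the largest component tends to $1$ in probability.
\item[(b)] $\tc\,(\log m)^{1/6}/\sqrt n$ tends to $\gamma_p$ in probability.
\item[(c)] $\bbP(\tc=\ti)\to1$.
\end{enumerate}
\end{thm}

So for $p=1$ there are two thresholds, of orders $\mcM_n(\log m)^{-1/2}$ and $\mcM_n(\log m)^{-1/6}$. We do not have closed forms for $\kappa_1$ and $\gamma_1$.

From the point of view of random geometric graphs, statements like (b) and (c) go back to Penrose, for cubes and normal distributions of fixed dimension \cite{P97,P98}. See \cite{PY} for fixed polytopes with Euclidean distance. Hu \cite{Hu} recently proved connectivity laws and hitting time results on spheres, uniformly in the dimension. On a sphere all balls of one radius have the same measure, whereas the difficulty here is to describe the lightest ball centered at a sample point. Countable geometric graphs on Brownian paths appear in \cite{BJQ}, where the question is their isomorphism type. We know of no earlier sharp connectivity threshold in infinite dimension.

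From the point of view of Gaussian processes, the measure of a ball with a \emph{typical} center was studied by Dereich and Lifshits \cite{DL}, and $\kappa_p^2$ is a constant of the kind they introduced. The exponent $1/6=2/3-1/2$ matches the rate of clustering in Strassen's law, found by Grill \cite{G} and Talagrand \cite{T}. The constant $\gamma_p$ requires more: a large deviation estimate for the measure of a randomly centered ball, with its exact second-order term.

\section{Non-technical preliminaries}

This section explains the two exponents informally and is not used in the proofs. Think of $m$ courses graded on a scale with $n$ steps. The cumulative distribution of a course differs from a straight line by a rescaled Brownian bridge. A bridge moves a distance $t$ in time $t^2$. For two courses to be within $t\sqrt n$ of each other, their bridges must therefore agree on about $t^{-2}$ nearly independent stretches. This has probability about $e^{-c/t^2}$. A typical course acquires a neighbor when $me^{-c/t^2}\approx1$, which gives the exponent $1/2$.

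Now consider the course with the highest mean grade. The EMD is at least the difference of the means, and the means are nearly normal with variance $n/12$. So only about $e^{t\sqrt{24\log m}}$ courses are candidates to lie within $t\sqrt n$ of this one. Each candidate must still agree with it on all the short stretches. The course stays isolated until $t\sqrt{\log m}$ is comparable to $t^{-2}$, which gives the exponent $1/6$.

The most isolated course may also be unusually rough on the short stretches. The formula for $\gamma_1$ weighs the two effects. The function $a$ is the curvature of the large excursion, and $f$ measures what roughness contributes at a given curvature.

\section{Technical preliminaries}

Throughout, $L=\log m$, and $C,c$ are positive constants that may change from line to line. An event holds \emph{with high probability} if its probability tends to $1$ as $m\to\infty$. The standard normal distribution function is $\Phi$.

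\subsection{Notation from Gaussian analysis}

Let $\bbW$ be the law of the Brownian bridge on the space $L^p[0,1]$, whose norm we write $\|\cdot\|$. It has full support. The letters $X,Y$ denote independent bridges. The Cameron--Martin space $\mcH$ consists of the absolutely continuous $h$ that vanish at both ends and have $|h|^2=\int (h')^2<\infty$. Its inner product is $\langle\cdot,\cdot\rangle$, and $\|h\|\le|h|/2$. We use the following facts (see \cite[Chapters 2 and 4]{B}).

\begin{enumerate}
\item[(G1)] For $h\in\mcH$, the law of $X+h$ has density $e^{\langle x,h\rangle-|h|^2/2}$ with respect to $\bbW$.
\item[(G2)] If $A_0,A_1,A$ are closed convex sets with $(1-\la)A_0+\la A_1\subseteq A$ and $0<\la<1$, then $\psi(\bbW(A))\ge(1-\la)\psi(\bbW(A_0))+\la\psi(\bbW(A_1))$. This holds for $\psi=\log$, and for $\psi=\Phi^{-1}$ (Ehrhard). Integrating one variable of a log-concave function against a Gaussian measure preserves log-concavity (Pr\'ekopa).
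\item[(G3)] If $A,A'$ are Borel and $A+\{h\in\mcH:|h|\le s\}\subseteq A'$, then $\Phi^{-1}(\bbW(A'))\ge\Phi^{-1}(\bbW(A))+s$. In particular, a function that is $1$-Lipschitz along $\mcH$ has variance at most $1$ and Gaussian tails about its mean.
\end{enumerate}
The inequality in (G3) remains true for $\bbW$ conditioned on a closed convex set of positive measure. For a finite intersection of half-spaces this follows from Caffarelli's theorem \cite{C} that the conditioned Gaussian is the image of the Gaussian under a contraction. The general case is a limit in total variation.

We also need the sharp Young inequality \cite{Be,BL}. For non-negative functions on $\bbR^d$,
\begin{equation}\label{eq:young}
 \iint g_1(x)g_2(y)g_3(x-y)\,dx\,dy\le(\sqrt3/2)^d\,\|g_1\|_{3/2}\|g_2\|_{3/2}\|g_3\|_{3/2}.
\end{equation}

\subsection{The graph on Brownian bridges}

Theorem \ref{thm:main} will be deduced from the following.

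\begin{thm}\label{thm:bridge}
Let $p\in\{1,2\}$ and let $X_1,\cdots,X_m$ be independent bridges. Let $(d_{ij})$ be a symmetric random array such that, with high probability, $\big|d_{ij}-\|X_i-X_j\|\big|\le\eta$ for all $i,j$, where $\eta=o(L^{-1/2})$. Then the conclusions of Theorem \ref{thm:main}, with $\sqrt n$ replaced by $1$, hold for the graphs joining $i$ and $j$ when $d_{ij}\le t$.
\end{thm}

Let $B(x,t)$ be the closed ball of radius $t>0$ about $x$, and define
\[
 R(x,t)=-\log\bbW(B(x,t)),\qquad \deg_t(x)=m\,\bbW(B(x,t))=e^{L-R(x,t)}.
\]
The function $R$ is finite, and jointly convex by (G2). It is therefore continuous in $t$, so spheres have measure zero. Consequently $x\mapsto\bbW(A\cap B(x,t))$ is continuous for every Borel set $A$. The analytic input to Theorem \ref{thm:bridge} is the next statement.

\begin{thm}\label{thm:balls}
Let $p\in\{1,2\}$.
\begin{enumerate}
\item[(i)] Almost surely, $t^2R(X,t)\to\kappa_p^2$ as $t\to0$.
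\item[(ii)] $\bbP(R(X,t)>\ell)\le e^{-\ell+C/t^2}$ for all $\ell$ and all $0<t\le1$.
\item[(iii)] $m\,\bbP(R(X,\theta L^{-1/6})>L)$ tends to $\infty$ if $0<\theta<\gamma_p$, and to $0$ if $\theta>\gamma_p$.
\end{enumerate}
\end{thm}

Part (i) is a version for bridges of a result in \cite{DL}, and (ii) is close to an estimate in \cite{T}. The main point is (iii).

\section{Generating functions}

We record the distances from $x$ to a random bridge in the transform
\[
 F_\beta(x)=-\log\bbE\,e^{-\beta\|x-Y\|^p},\qquad\beta>0.
\]
It is non-negative, increasing in $\beta$, and even and convex in $x$.

\subsection{Recovering the measure of a ball}

\begin{prop}\label{prop:dual}
Let $0<t\le1$. For every $x$ and $\beta$ we have $R(x,t)\ge F_\beta(x)-\beta t^p$. For every $x$ there is an integer $\beta\ge1$ with
\begin{equation}\label{eq:dual}
 R(x,t)\le F_\beta(x)-\beta t^p+2+\log\beta .
\end{equation}
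Moreover, $\sqrt{2F_\beta}$ is $1$-Lipschitz along $\mcH$.
\end{prop}

\begin{proof}
The first claim is Markov's inequality. The function $s\mapsto R(x,s^{1/p})$ is convex and decreasing. Let $-\beta_0$ be a subgradient at $s=t^p$, and put $\beta=\lceil\beta_0\rceil+1$. Then \eqref{eq:dual} follows from
\[
 e^{-F_\beta(x)}=\int_0^\infty\beta e^{-\beta s-R(x,s^{1/p})}ds\le\frac{\beta}{\beta-\beta_0}\,e^{-R(x,t)-\beta_0t^p}.
\]
Next let $\rho$ be the probability measure with density $e^{F_\beta(x)-\beta\|x-y\|^p}\le e^{F_\beta(x)}$ with respect to $\bbW$. By (G1) and Jensen's inequality,
\[
 F_\beta(x+h)\le F_\beta(x)+\int\langle y,h\rangle\,d\rho+|h|^2/2 .
\]
By Jensen again, $s\int\langle y,h\rangle\,d\rho\le F_\beta(x)+s^2|h|^2/2$ for all $s>0$. So the integral is at most $|h|\sqrt{2F_\beta(x)}$, which gives the last claim.
\end{proof}

\subsection{Cutting the interval}

For the rest of this section $p=1$, and bridges and norms are taken on the interval under discussion. For an interval $I$ and $x\in L^1(I)$ put $G_I(x)=-\log\bbE e^{-\|x-Y\|}$, and write $G_T$ when $I=[0,T]$. This function is non-negative, even, convex and $1$-Lipschitz for $\|\cdot\|$. By Brownian scaling,
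\begin{equation}\label{eq:scale}
 G_T(X)\mbox{ has the law of }F_\beta(X),\qquad\beta=T^{3/2}.
\end{equation}
For a bounded function $b$ let $A_I(b)=\log\bbE e^{G_I(X+b)}\ge0$. Since $G_T(x)\le T^{3/2}+\|x\|$,
\begin{equation}\label{eq:crude}
 \bbE e^{2G_T(X+b)}\le e^{CT^3}\qquad(T\ge1),
\end{equation}
where $C$ depends only on $\sup|b|$.

Cut $[0,T]$ into intervals $I_1,\cdots,I_D$. Let $S$ be the space of continuous functions that are linear on each $I_j$ and vanish at $0$ and $T$. Then $X=\bar X+\xi$, where the interpolation $\bar X$ is a standard Gaussian vector in $(S,|\cdot|)$, and $\xi$ consists of independent bridges on the $I_j$, independent of $\bar X$. With $\Psi(y)=\sum_jG_{I_j}(y|_{I_j})$ we have
\begin{equation}\label{eq:split}
 e^{-G_T(v+y)}=\bbE e^{-\Psi(y+v-\bar Y)}\qquad(v\in S,\ y\in L^1[0,T]).
\end{equation}

\begin{prop}\label{prop:cut}
For every $y$ we have $\bbE e^{G_T(\bar X+y)}\ge e^{\Psi(y)}$. If all the $I_j$ have length $\ell\ge1$, then for $v\in S$,
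\begin{equation}\label{eq:upper}
 G_T(v+y)\le|v|^2/2+\Psi(y)+CD\log(2\ell).
\end{equation}
\end{prop}

\begin{proof}
Choose $g\in S$ with $\Psi(y+u)\ge\Psi(y)+\langle g,u\rangle$ for all $u\in S$. By \eqref{eq:split},
\[
 G_T(v+y)\ge\Psi(y)+\langle g,v\rangle-|g|^2/2 .
\]
Since $\bbE e^{\langle g,\bar X\rangle-|g|^2/2}=1$, the first claim follows.

Let $U$ be the set of $u\in S$ with $\sup|u|\le1/\ell$. On $U$ we have $\|u\|\le D$ and $|u|^2\le4D$. The joint density of the values at the $D-1$ nodes gives
\[
 \bbP(\bar Y\in U)\ge(2/\ell)^{D-1}(2\pi\ell)^{-(D-1)/2}e^{-2D}.
\]
As $U$ is symmetric, $\bbP(v-\bar Y\in U)\ge e^{-|v|^2/2}\,\bbP(\bar Y\in U)$. Restricting \eqref{eq:split} to this event gives \eqref{eq:upper}.
\end{proof}

\begin{prop}\label{prop:limits}
The limits \eqref{eq:limits} exist and are finite, and $q>0$. The function $\Lambda$ is even, convex and $1$-Lipschitz, with $\Lambda(b)\ge\max(q,|b|)$ and $A_T(0)\le T\Lambda(0)$. If $b$ is a continuous function on $[0,1]$ and $b_T(s)=b(s/T)$, then
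\begin{equation}\label{eq:profile}
 \frac1TA_T(b_T)\to\int_0^1\Lambda(b(s))\,ds .
\end{equation}
\end{prop}

\begin{proof}
Note that $Z_T(b)=e^{-G_T(X+b)}$. Put $g(T)=\bbE G_T(X)$, which is continuous by \eqref{eq:scale}. Taking expectations in \eqref{eq:upper} with $D=\lfloor T/\ell\rfloor$ equal pieces gives
\[
 \limsup_{T\to\infty}\frac{g(T)}T\le\frac{g(\ell)+C\log(2\ell)}\ell\qquad(\ell\ge1).
\]
So $q$ exists and is finite. Even convex functions are smallest at $0$, so \eqref{eq:split} gives $G_T(x)\ge G_T(0)\ge\Psi(0)$. Pieces of length $1$ show that $q\ge G_1(0)>0$.

Now fix $D$ and a bound on $|b|$. By \eqref{eq:crude} and Cauchy--Schwarz, for large $T$,
\begin{equation}\label{eq:far}
 \bbE\big[e^{G_T(X+b)};\,|\bar X|>T^2\big]\le e^{-cT^4}.
\end{equation}
Also $\bbE[e^{|\bar X|^2/2};|\bar X|\le T^2]\le T^{O(1)}$. Proposition \ref{prop:cut} with $y=\xi+b$ therefore gives
\begin{equation}\label{eq:add}
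 \sum_jA_{I_j}(b)\le A_T(b)\le\sum_jA_{I_j}(b)+O(\log T),
\end{equation}
on the left for any pieces, and on the right for equal pieces. For constant $b$, the left inequality says that $A_T(b)$ is superadditive, so $A_T(b)/T$ tends to its supremum $\Lambda(b)$. The right inequality with $D=2$, applied along powers of $2$, shows that $\Lambda(b)<\infty$.

Evenness, convexity and the Lipschitz bound pass from $G_T$ to $\Lambda$, and $\Lambda(b)\ge\Lambda(0)\ge q$ by Jensen's inequality. From $\|x\|\ge\int x$ we get $G_T(x)\ge\int x-\frac12\mathrm{Var}\int Y$. Hence $A_T(b)\ge bT$, and $\Lambda(b)\ge|b|$. Finally, \eqref{eq:profile} follows from \eqref{eq:add} on approximating $b$ uniformly by step functions, because $|A_T(b)-A_T(b')|\le\|b-b'\|$.
\end{proof}

It follows that $f$ is even and concave, that $(1-|y|)q\le f(y)\le\Lambda(0)$ on $[-1,1]$, and that $f=-\infty$ elsewhere. Since $V(a)\le1/24$, we obtain $0<\gamma_1<\infty$.

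\subsection{The upper tail}

Define the non-increasing function
\[
 J(\la)=\sup\Big\{\int_0^1f(a(s))\,ds:V(a)\ge\la\Big\}.
\]
Then $J(\la)=-\infty$ for $\la>1/24$, and $\gamma_1=\sup_{\la>0}\la^{1/6}J(\la)$.

\begin{prop}\label{prop:tail}
Suppose that $T\to\infty$ and $\ell_T/T^3\to\la$, where $0<\la_-<\la<\la_+$. Then all limit points of
\[
 \frac1T\Big(\ell_T+\log\bbP(G_T(X)\ge\ell_T)\Big)
\]
lie between $J(\la_+)$ and $J(\la_-)$.
\end{prop}

\begin{proof}
Let $Q_T$ be the finite measure with density $e^{G_T}$ with respect to the law of $X$. Cut $[0,T]$ into a fixed number $D$ of equal pieces. Let $S_D\subset\mcH$ be the corresponding piecewise linear space on $[0,1]$, and define $h\in S_D$ by $h(s)=T^{-2}\bar X(Ts)$. Thus $|\bar X|^2=T^3|h|^2$.

\emph{Step 1: large deviations of $h$.} For $b\in S_D$ we have $\langle X,b_T\rangle=T\langle h,b\rangle$ and $|b_T|^2=|b|^2/T$. By (G1) and \eqref{eq:profile},
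\begin{equation}\label{eq:mgf}
 \frac1T\log\int e^{T\langle h,b\rangle}dQ_T=\frac{A_T(b_T)}T+\frac{|b|^2}{2T^2}\longrightarrow\int_0^1\Lambda(b(s))\,ds.
\end{equation}

The image of $Q_T$ under $h$ is log-concave. To see this, replace both bridges by their interpolations on a finer grid. With $\varphi$ the standard Gaussian density on that finite-dimensional space, the Lebesgue density of $Q_T$ becomes
\[
 \frac{\varphi(x)}{\int e^{-\|u\|}\varphi(x-u)\,du}=\Big(\int e^{\langle x,u\rangle-|u|^2/2-\|u\|}du\Big)^{-1}.
\]
This is the reciprocal of a Laplace transform, so it is log-concave, and so is its marginal on $S$. As the grid is refined, the marginal densities converge pointwise by dominated convergence.

The limit \eqref{eq:mgf} is finite for all $b$, so these image measures are exponentially tight. Any sequence of values of $T$ then has a subsequence along which they satisfy a large deviation principle at speed $T$ with a good rate function \cite[Lemma 4.1.23]{DZ}. Log-concavity, applied to small balls, makes the rate function convex. It is therefore the Legendre transform of the limit \eqref{eq:mgf} \cite[Theorem 4.5.10]{DZ}. Normalizing $Q_T$ would only shift the rate by a constant. We conclude that under $Q_T$ the vector $h$ satisfies the large deviation bounds with rate
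\[
 I_D(h)=\sup_{b\in S_D}\Big(\langle h,b\rangle-\int_0^1\Lambda(b)\Big).
\]

\emph{Step 2: the rate.} Given $a$, let $h_a\in\mcH$ solve $-h_a''=a$. Then $\langle h_a,b\rangle=\int ab$ and $|h_a|^2/2=V(a)$. If $h$ is the projection of $h_a$ on $S_D$, then $-I_D(h)\ge\int f(a)$ by the definition of $f$.

Conversely, suppose that $j=-I_D(h)$ is finite. The continuous convex functional $b\mapsto\int\Lambda(b)-j$ on $L^1[0,1]$ dominates $\langle h,\cdot\rangle$ on $S_D$. By the Hahn--Banach theorem, $\langle h,\cdot\rangle$ has a dominated extension $b\mapsto\int ab$ with $a\in L^\infty$. Minimizing $\int(\Lambda(b)-ab)$ pointwise gives $\int f(a)\ge j$, and in particular $|a|\le1$. Since $h$ is the projection of $h_a$, we have $V(a)\ge|h|^2/2$. Thus
\begin{equation}\label{eq:rate}
 -I_D(h)\le J(|h|^2/2).
\end{equation}

\emph{Step 3: $h$ determines $G_T$ to first order.} We claim that for large $T$, outside a set of $Q_T$-measure at most $e^{-T^2/2}$,
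\begin{equation}\label{eq:first}
 \Big|T^{-3}G_T(X)-|h|^2/2\Big|\le C_0/D^2,
\end{equation}
with $C_0$ absolute. By \eqref{eq:far} we may restrict to $|\bar X|\le T^2$. There the event $G_T(X)<|\bar X|^2/2-T^2$ has $Q_T$-measure at most $T^{O(1)}e^{-T^2}$. By \eqref{eq:upper}, and \eqref{eq:crude} on each piece, the event $\Psi(\xi)>C_1T^3/D^2$ has $Q_T$-measure at most
\[
 T^{O(1)}e^{-C_1T^3/D^2}\,\bbE e^{2\Psi(\xi)}\le T^{O(1)}e^{(C-C_1)T^3/D^2}.
\]
Take $C_1=C+1$. Off these events, \eqref{eq:upper} gives \eqref{eq:first}.

\emph{Step 4: the upper bound.} We have $e^{\ell_T}\bbP(G_T\ge\ell_T)\le Q_T(G_T\ge\ell_T)$. For large $D$, Step 3 bounds this by $Q_T(|h|^2/2\ge\la_-)+e^{-T^2/2}$. Now apply Step 1 and \eqref{eq:rate}.

\emph{Step 5: the lower bound.} Take $a$ with $V(a)\ge\la_+$, put $j=\int f(a)\ge0$, and let $\delta>0$ be small. Multiplying $a$ by a factor in $(0,1)$ does not decrease $\int f(a)$, so we may arrange that $V(a)=(1+2\delta)\la$ and $\int f(a)\ge j$. For large $D$, the projection of $h_a$ lies in the open set $\{(1+\delta)\la<|h|^2/2<(1+3\delta)\la\}$. Steps 1--3 then give
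\[
 Q_T\big(\ell_T\le G_T\le(1+4\delta)\la T^3\big)\ge e^{Tj-o(T)}.
\]
Divide this range into unit intervals. For some $\ell'$ in the range,
\[
 \bbP(G_T\ge\ell')\ge e^{-\ell'+Tj'},\qquad j'=j-o(1).
\]
Hence $\Phi^{-1}(\bbP(G_T<\ell'))\le\sqrt{2\ell'-2Tj'}\le\sqrt{2\ell'}-Tj'/\sqrt{2\ell'}$. By (G3) and the Lipschitz bound in Proposition \ref{prop:dual},
\[
 \Phi^{-1}(\bbP(G_T<\ell_T))\le\sqrt{2\ell_T}-Tj'/\sqrt{2\ell'} .
\]
Therefore $\log\bbP(G_T\ge\ell_T)\ge-\ell_T+Tj(1+4\delta)^{-1/2}-o(T)$. Let $\delta\to0$.
\end{proof}

\section{Further calculations and proofs of the theorems}\label{sec:proofs}

The theorems are proved in the reverse of the order in which they were stated.

\subsection{Quadratic cost}

Write $X(s)=\sum_{j\ge1}g_j\sqrt2\sin(\pi js)/(\pi j)$, with independent standard normal $g_j$. For $p=2$ put $b=\sqrt{2\beta}$. A Gaussian integral in each coordinate gives
\begin{equation}\label{eq:quad}
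 F_\beta(X)=\frac\sigma2+\frac12\sum_{j\ge1}w_jg_j^2,\qquad w_j=\frac{b^2}{b^2+\pi^2j^2},\qquad e^\sigma=\prod_{j\ge1}\frac1{1-w_j}=\frac{\sinh b}b .
\end{equation}
Since $\sum w_j=b/2+O(1)$, we get $\bbE F_\beta(X)\sim3b/4$ and $\bbE e^{F_\beta(X)}=e^\sigma\le e^b$.

Let $U=\frac12\sum_{j\ge2}w_jg_j^2$. From $1-w_j/w_1=(1-j^{-2})(1-w_j)$ we find that $\bbE e^{U/w_1}=\sqrt{2(1-w_1)}\,e^{\sigma/2}$. We also find that $U$ has mean at most $b^2$ under the probability measure tilted by $e^{U/w_1}$. Condition on $U$ and use $ce^{-u^2/2}/(1+u)\le\bbP(|g_1|\ge u)\le e^{-u^2/2}$. For $b\ge1$ this gives
\begin{equation}\label{eq:quadtail}
 \frac c{b\sqrt y}\ \le\ e^{\,y+\pi^2y/b^2-\sigma/2}\ \bbP\big(F_\beta(X)\ge y+\sigma/2\big)\ \le\ \sqrt2 .
\end{equation}
The upper bound holds for all $y$. The lower bound holds for $y\ge2b^2$, since then $U\le y$ has tilted probability at least $1/2$.

\subsection{Proof of Theorem \ref{thm:balls}}

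\begin{proof}
Put $\alpha=2/(p+2)$, $q_1=q$ and $q_2=3\sqrt2/4$. By Proposition \ref{prop:limits} and \eqref{eq:quad},
\[
 \bbE F_\beta(X)\sim q_p\beta^\alpha,\qquad\bbE e^{F_\beta(X)}\le e^{C\beta^\alpha}.
\]

(i) The concentration of $\sqrt{2F_\beta}$ and the Borel--Cantelli lemma give $F_\beta(X)/\beta^\alpha\to q_p$ almost surely along the integers. By Proposition \ref{prop:dual},
\[
 R(X,t)\sim\max_{\beta>0}(q_p\beta^\alpha-\beta t^p)=\kappa_p^2/t^2 .
\]

(ii) By \eqref{eq:dual}, the event $R(X,t)>\ell$ implies that for some integer $\beta\ge1$,
\begin{equation}\label{eq:event}
 F_\beta(X)\ge\ell+\beta t^p-2-\log\beta .
\end{equation}
This has probability at most $\beta\exp(2-\ell+C\beta^\alpha-\beta t^p)$. For a large constant $C'$, the terms with $\beta>C't^{-p-2}$ sum to at most $Ce^{-\ell-c/t^2}$. The others sum to at most $e^{-\ell+C/t^2}$.

(iii) Let $t=\theta L^{-1/6}$. For the upper bounds we use \eqref{eq:event} with $\ell=L$. By the preceding paragraph, only $\beta\le C't^{-p-2}$ needs to be considered.

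Let $p=1$. Given $\la>0$, put $T=(L/\la)^{1/3}$ and $\beta_\la=T^{3/2}$, so that $\beta_\la t=\theta\la^{-1/6}T$. If $\theta<\gamma_1$, choose $\la<\la_+$ with $\la^{1/6}J(\la_+)>\theta$. By Propositions \ref{prop:dual} and \ref{prop:tail},
\[
 m\,\bbP(R(X,t)>L)\ge m\,\bbP(G_T\ge L+\beta_\la t+1)\ge e^{T(J(\la_+)-\theta\la^{-1/6})-o(T)}\to\infty .
\]
If $\theta>\gamma_1$, choose $\delta>0$ with $(1+\delta)^{7/6}\gamma_1<\theta$. For $\beta\le\sqrt L$, the event \eqref{eq:event} implies $F_{\sqrt L}(X)\ge L-O(\log L)$. This has probability $o(1/m)$ by Proposition \ref{prop:tail} with $\la=1$, since $J(1/2)=-\infty$. The remaining $\beta\le C\sqrt L$ lie in finitely many ranges $[\beta_\la/(1+\delta),\beta_\la]$, with the $\la$ independent of $m$. In such a range \eqref{eq:event} implies
\[
 F_{\beta_\la}(X)\ge L+\theta\la^{-1/6}T/(1+\delta)-O(\log L).
\]
This too has probability $o(1/m)$ by Proposition \ref{prop:tail}, because $J(\la/(1+\delta))\le\gamma_1(1+\delta)^{1/6}\la^{-1/6}$.

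Let $p=2$. Write $b=uL^{1/3}$, and apply \eqref{eq:quadtail} with $y=L+\beta t^2-\sigma/2+O(\log L)$. For bounded $u$ we have $y\sim L$, and the logarithm of $m$ times the probability is at most
\[
 L^{1/3}\Big(u-\frac{\theta^2u^2}2-(1+o(1))\frac{\pi^2}{u^2}\Big)+O(\log L),
\]
uniformly in $u$. For fixed $u>0$ equality holds. Now
\[
 \max_{u>0}\Big(\frac2u-\frac{2\pi^2}{u^4}\Big)=\frac32(2\pi)^{-2/3}=\gamma_2^2 .
\]
If $\theta<\gamma_2$, the exponent tends to $\infty$ for some $u$, and the first claim of Proposition \ref{prop:dual} applies. If $\theta>\gamma_2$, it is at most $-cL^{1/3}$ for each of the $O(L^{2/3})$ integers $\beta$ under consideration, and we sum.
\end{proof}

\subsection{Dense sets and sparse sets}

Put $k=L^3$. For a threshold $t$, let $K_0=L^p[0,1]$ and
\[
 K_{j+1}=\{x\in K_j:m\,\bbW(K_j\cap B(x,t))\ge k\},\qquad K(t)=\bigcap_jK_j .
\]
These sets are closed, and convex by (G2). Each $x\in K(t)$ satisfies $m\,\bbW(K(t)\cap B(x,t))\ge k$. Let $P(t)$ be the complement of $K(t)$. The merging of components by reserve points in the next proof is a standard device; compare \cite{CG,Hu}.

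\begin{prop}\label{prop:dense}
Let $t=t(m)>0$. Then $\bbW(P(t))\le2\,\bbP(\deg_t(X)<4k)$, and $\deg_t(x)\le k+m\bbW(P(t))$ for $x\in P(t)$. With high probability, any two sample points in $K(t)$ are linked by a chain of sample points with steps of length at most $t+1/L$.
\end{prop}

\begin{proof}
Write $K$ and $P$ for $K(t)$ and $P(t)$. The \emph{rank} of $x$ is the last $j$ with $x\in K_j$, and is infinite on $K$. For $x\in P$, the points of $B(x,t)$ of equal or higher rank have measure less than $k/m$. This gives the bound on $\deg_t(x)$. Charging each pair at distance at most $t$ to a member of least rank gives $\int_P\deg_t\,d\bbW\le2k\,\bbW(P)$. So $\deg_t<4k$ on at least half of $P$.

Put $s=1/L$. Let $N$ consist of those of the first $\lfloor m/2\rfloor$ sample points that lie in $K$, and let $Z$ be the set of points of $K$ farther than $t$ from $N$. Since $\bbE\bbW(Z)\le e^{-k/3}$, with high probability $\bbW(Z)\le m^{-2}$ and no later sample point lies in $Z$. It remains to link the points of $N$, given that $\bbW(Z)\le m^{-2}$.

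Expose the later points one at a time, and partition $N$ into classes according to the chains available so far. Suppose there are at least two classes, and fix one. Let $A$ be its closed $t$-neighborhood, and let $A'$ be that of the rest of $N$. Then $K\subseteq A\cup A'\cup Z$.

For $x\in K$ let $\rho_x$ be $\bbW$ conditioned on $K\cap B(x,t)$. The continuous function $\rho_x(A)-\rho_x(A')$ is non-negative on the chosen class and non-positive on the rest of $N$. As $K$ is convex, it vanishes at some $x\in K$. There $\rho_x(A)=\rho_x(A')\ge1/2-1/m$. By (G3) for $\rho_x$, the closed $s$-neighborhoods of $A$ and $A'$ each have $\rho_x$-measure at least $1/2+s/4$. Their intersection therefore has $\bbW$-measure at least $sk/(2m)$. A new point in this intersection merges the chosen class with another.

So each step multiplies the expected number of classes beyond the first by at most $1-L^2/(4m)$. At the end this expectation is at most $me^{-L^2/8}\to0$.
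\end{proof}

The next proposition shows that a small set of points with light balls contains very few close pairs.

\begin{prop}\label{prop:sparse}
Let $t$ be sufficiently small and $d=\lfloor t^{-1/2}\rfloor$. Suppose that $P$ is a Borel set with $\bbW(P)\le\epsilon$, and that $\bbW(B(x,t))\le\epsilon$ for all $x\in P$. Then
\[
 \bbP(X\in P,\ Y\in P,\ \|X-Y\|\le t)\le C(\sqrt3/2)^d\epsilon^2 .
\]
\end{prop}

\begin{proof}
Condition on all but the first $d$ coefficients in the sine expansions of $X$ and $Y$. The remaining coefficients $x,y\in\bbR^d$ are independent, with standard Gaussian density $\varphi$. The three events become $x\in A_1$, $y\in A_2$ and $x-y\in\Gamma$, where $\Gamma$ is convex. Each $u\in\Gamma$ has $|u_j|\le\sqrt2\pi jt$, so $\Gamma$ lies in the unit ball. We may assume that $\Gamma$ has volume $v>0$. Let $z$ be its barycenter, and put
\[
 a_i=\int_{A_i}\varphi,\qquad
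 e_1=\int_{A_1}\!\int_\Gamma\varphi(x)\varphi(x-u)\,du\,dx,\qquad
 e_2=\int_{A_2}\!\int_\Gamma\varphi(y)\varphi(y+u)\,du\,dy .
\]
Jensen's inequality gives $e_1\ge e^{-1/2}v\int_{A_1}\varphi(x)\varphi(x-z)\,dx$, and likewise for $e_2$. Define
\[
 g_1(x)=1_{A_1}(x)\varphi(x)^{2/3}\varphi(x-z)^{1/3},\qquad
 g_2(y)=1_{A_2}(y)\varphi(y)^{2/3}\varphi(y+z)^{1/3}.
\]
By Cauchy--Schwarz, $\|g_i\|_{3/2}\le C(a_ie_i/v)^{1/3}$. When all three events occur,
\[
 g_1(x)g_2(y)=\varphi(x)\varphi(y)\,e^{\langle x-y-z,z\rangle/3}\ge e^{-2/3}\varphi(x)\varphi(y).
\]
By \eqref{eq:young} with $g_3=1_\Gamma$, the conditional probability is at most $C(\sqrt3/2)^d(a_1a_2\,e_1e_2)^{1/3}$. Each of $a_1a_2$, $e_1$ and $e_2$ has expectation at most $\epsilon^2$. H\"older's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bridge}}

\begin{proof}
Let $t=\theta L^{-1/2}$. By Theorem \ref{thm:balls}(i), $\log\deg_t(X)=(1-\kappa_p^2/\theta^2+o(1))L$ almost surely. If $\theta<\kappa_p$, the chance that $X_1$ has another sample point within $t$ tends to $0$. If $\theta>\kappa_p$, then $\bbW(P(t))\to0$ by Proposition \ref{prop:dense}, and all but $o(m)$ sample points are linked by steps of length at most $t+1/L$. Since $\eta+1/L=o(t)$, a small change in $\theta$ gives (a).

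For (b) and (c), let $r(x)=\inf\{t:R(x,t)\le L\}$, which is $1$-Lipschitz for $\|\cdot\|$. Define
\[
 t_*=\inf\{t:\bbP(r(X)>t)\le1/m\},\qquad w=\frac{\log L}{\sqrt L},\qquad t_\pm=t_*\pm4w .
\]
By Theorem \ref{thm:balls}(iii), $t_*\sim\gamma_pL^{-1/6}$. Let $z=\Phi^{-1}(1-1/m)\sim\sqrt{2L}$. For fixed real $u$,
\begin{equation}\label{eq:mills}
 m\,\Phi(-z+uw)=L^{u\sqrt2+o(1)}.
\end{equation}

\emph{Step 1: locating $\ti$.} By (G3) and \eqref{eq:mills}, $m\bbP(r(X)>t_*+w)\le1/L$. If $r(x)\le t_*+w$, then (G3) applied to a ball gives $\deg_{t_*+3w}(x)\ge L^2$. So with high probability every sample point has another within $t_*+3w$.

In the same way $m\bbP(r(X)>t_*-w)\ge L$, and $r(x)>t_*-w$ implies $\deg_{t_*-2w}(x)\le1/L$. The number of sample points with $r>t_*-w$ is binomial, with mean $M\ge L$. The expected number of them having another sample point within $t_*-2w$ is at most $M/L$. Hence, with high probability,
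\begin{equation}\label{eq:window}
 t_*-2w-\eta\le\ti\le t_*+3w+\eta .
\end{equation}

\emph{Step 2: the set $P(t_-)$ is small.} Since $R$ is jointly convex, Ehrhard's inequality shows that
\[
 \Theta(\ell,t)=\Phi^{-1}\big(\bbP(R(X,t)\le\ell)\big)
\]
is jointly concave. By Theorem \ref{thm:balls}(ii), there is $\ell_1=L+C_1L^{1/3}$ with
\begin{equation}\label{eq:regular}
 m\,\bbP(R(X,t_*/2)>\ell_1)\to0 .
\end{equation}
For large $m$ we thus have $\Theta(L,t_*)\ge z$ and $\Theta(\ell_1,t_*/2)\ge z$. Theorem \ref{thm:balls}(ii) also gives $\Theta(L/2,t_*)\ge0$. The point $(L-\log(4k),t_-)$ is a convex combination of these three arguments. The second has weight $\la_1=8w/t_*$, and the third has weight
\[
 \la_2=\frac2L\big(\log(4k)+\la_1C_1L^{1/3}\big)=O\Big(\frac{\log L}L\Big).
\]
So $\Theta(L-\log(4k),t_-)\ge(1-\la_2)z=z-O(w)$. By \eqref{eq:mills}, $m\bbP(\deg_{t_-}(X)<4k)\le L^C$. Proposition \ref{prop:dense} now gives $m\bbW(P(t_-))\le L^C$, and $R(x,t_-)\ge L-C\log L$ for $x\in P(t_-)$.

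\emph{Step 3: no two sample points in $P(t_-)$ are close.} Let $P$ be the set of $x\in P(t_-)$ with $R(x,t_*/2)\le\ell_1$. For $x\in P$, convexity in the radius gives
\[
 R(x,t_+)\ge R(x,t_-)-8w\,\frac{\ell_1-R(x,t_-)}{t_--t_*/2}\ge L-C\log L .
\]
Proposition \ref{prop:sparse} applies to $P$ at $t_+$, with $\epsilon=L^C/m$ and $d\ge cL^{1/12}$. The expected number of pairs of sample points in $P$ at distance at most $t_+$ is therefore at most $L^Ce^{-cL^{1/12}}\to0$. By \eqref{eq:regular}, with high probability no sample point lies in $P(t_-)\setminus P$.

\emph{Step 4: conclusion.} Consider the graph at threshold $\ti$, and note that $\eta+1/L=o(w)$. With high probability the following statements hold. By \eqref{eq:window}, $\ti\ge t_-+1/L+\eta$, so Proposition \ref{prop:dense} places all vertices in $K(t_-)$ in one component. Every other vertex has a neighbor, at distance at most $\ti+\eta\le t_+$ in the norm. By Step 3 this neighbor lies in $K(t_-)$. So the graph is connected, which proves (c). Part (b) now follows from \eqref{eq:window}.
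\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $N=n-1$. The first $N$ partial sums of a uniform $\mu\in\mcP_n$ are the order statistics of $N$ independent uniform points of $[0,1]$. The quantile function of $\mu$ at $u$ is one more than the number of these points below $u$. Almost everywhere it equals $1+Nu+\sqrt N\alpha_\mu(u)$, where $\alpha_\mu$ is the uniform empirical process. On the line, $\EMD_p$ is the $L^p$ distance between quantile functions. So
\[
 \EMD_p(\mu,\nu)=\sqrt N\,\|\alpha_\mu-\alpha_\nu\| .
\]
The theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} couples $\alpha_\mu$ with a bridge $X$ so that
\[
 \bbP\big(\sup|\alpha_\mu-X|>(C\log N+y)/\sqrt N\big)\le Ce^{-cy}\qquad(y>0).
\]
Use this coupling independently for each $\mu_i$, with $y=2L/c$. The array $d_{ij}=\EMD_p(\mu_i,\mu_j)/\sqrt N$ then satisfies the hypothesis of Theorem \ref{thm:bridge} with $\eta=C(\log N+L)/\sqrt N$. This is $o(L^{-1/2})$ because $N/L^3\to\infty$.
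\end{proof}

\section{Relation to hierarchical clustering}

Under the hypotheses of Theorem \ref{thm:main}, the dendrogram of the uniform model has a simple shape. Fix $\delta,\epsilon>0$. By part (a), with high probability two components of at least $\delta m$ vertices each can coexist only at thresholds within a factor $1\pm\epsilon$ of $\kappa_p\sqrt{n/\log m}$. Above that range, the large component absorbs the remaining $o(m)$ vertices while the threshold grows by a further factor of order $(\log m)^{1/3}$. By part (c), the last merger adds a single vertex.

The grade data of \cite{BW} behave differently. There, clusters of $10$ and $11$ courses persist while the threshold grows by about one half, and they form the last merger. That data set has $m=21$ and $n=12$, so our limit theorem assigns it no significance level.

For $p=1$, Theorem \ref{thm:main} also holds for uniformly random compositions of $s$ into $n$ non-negative parts, divided by $s$, provided that in addition $s/(nL^2)\to\infty$. Such a composition is the histogram of $s$ independent draws from a uniform $\mu\in\mcP_n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with high probability each of the $m$ normalized histograms is within $n\sqrt{L/s}=o(\sqrt{n/L})$ of its own $\mu_i$. So Theorem \ref{thm:bridge} applies again.

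The condition $n/(\log m)^3\to\infty$ was used only to couple histograms with bridges. We expect that less is needed.

\begin{conj}
Theorem \ref{thm:main} holds whenever $m\to\infty$ and $n/\log m\to\infty$.
\end{conj}

\begin{thebibliography}{DFNW24}

\bibitem[Bec75]{Be} W. Beckner, \emph{Inequalities in Fourier analysis}, Ann. of Math. \textbf{102} (1975).

\bibitem[Bog98]{B} V. I. Bogachev, \emph{Gaussian measures}, American Mathematical Society, 1998.

\bibitem[BJQ18]{BJQ} A. Bonato, J. Janssen and A. Quas, \emph{Geometric random graphs and Rado sets of continuous functions}, arXiv:1803.00122.

\bibitem[BW19]{BW} R. Bourn and J. F. Willenbring, \emph{Expected value of the one-dimensional Earth Mover's Distance}, arXiv:1903.03673.

\bibitem[BL76]{BL} H. J. Brascamp and E. H. Lieb, \emph{Best constants in Young's inequality, its converse, and its generalization to more than three functions}, Adv. Math. \textbf{20} (1976).

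\bibitem[Caf00]{C} L. A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. \textbf{214} (2000).

\bibitem[CG+17]{CG} K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn, \emph{Tight bounds on vertex connectivity under sampling}, ACM Trans. Algorithms \textbf{13} (2017).

\bibitem[DFNW24]{DFNW} C. Defant, V. F\'eray, P. Nadeau and N. Williams, \emph{Wiener indices of minuscule lattices}, Electron. J. Combin. \textbf{31} (2024).

\bibitem[DZ98]{DZ} A. Dembo and O. Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem[DL05]{DL} S. Dereich and M. A. Lifshits, \emph{Probabilities of randomly centered small balls and quantization in Banach spaces}, Ann. Probab. \textbf{33} (2005).

\bibitem[Eri21]{E} W. Q. Erickson, \emph{A generalization for the expected value of the earth mover's distance}, Algebr. Stat. \textbf{12} (2021), 139--166.

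\bibitem[FV19]{FV} A. Frohmader and H. Volkmer, \emph{1-Wasserstein distance on the standard simplex}, arXiv:1912.04945.

\bibitem[Gri92]{G} K. Grill, \emph{Exact rate of convergence in Strassen's law of the iterated logarithm}, J. Theoret. Probab. \textbf{5} (1992).

\bibitem[Hu26]{Hu} W. Hu, \emph{Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs}, arXiv:2611.30377.

\bibitem[KMT75]{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete \textbf{32} (1975).

\bibitem[Pen97]{P97} M. D. Penrose, \emph{The longest edge of the random minimal spanning tree}, Ann. Appl. Probab. \textbf{7} (1997).

\bibitem[Pen98]{P98} M. D. Penrose, \emph{Extremes for the minimal spanning tree on normally distributed points}, Adv. in Appl. Probab. \textbf{30} (1998).

\bibitem[PY23]{PY} M. D. Penrose and X. Yang, \emph{Largest nearest-neighbour link and connectivity threshold in a polytopal random sample}, arXiv:2301.02506.

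\bibitem[Tal92]{T} M. Talagrand, \emph{On the rate of clustering in Strassen's LIL for Brownian motion}, in Probability in Banach Spaces 8, Birkh\"auser, 1992.

\end{thebibliography}

\end{document}
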